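\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar\xi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\title{\textbf{Agnostic learning of bosonic Gaussian unitaries\\
on bright coherent ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

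\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for learning a bosonic Gaussian unitary assume that the device is exactly a Gaussian unitary. We remove this assumption. Given an \emph{arbitrary} $m$-mode channel, we seek the Gaussian unitary of highest fidelity with it, averaged over a Gaussian ensemble of coherent inputs. Suppose that the best fidelity among Gaussian unitaries of squeezing at most $z$ is at least $\tau$, and that the ensemble carries at least $\poly(1/\tau)$ photons per mode. Our algorithm attains this fidelity up to an additive $\eps$, with a Gaussian unitary of squeezing at most $2z$, using time and queries $(\log 4z)^{\poly(1/\tau)}\poly(m,1/\eps)$. It is therefore polynomial at every constant fidelity, however small. This answers, for such ensembles, the agnostic learning question of Fanizza, Iyer, Lee, Mele and Mele. The proof turns the non-convex symplectic constraint into a resource: it ties hidden input directions to visible output directions. We also prove two limitations. With $m^{-a}$ photons per mode, for any fixed $a\in(0,1]$, approximating the best fidelity to inverse-polynomial accuracy is NP-hard, even for unitaries whose best fidelity is at least $0.99$. In energy-constrained diamond distance, with a budget of one photon per mode, agnostic learning needs exponentially many queries.
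\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian unitaries describe the interferometers, squeezers and displacements from which continuous-variable (CV) experiments are assembled. Fanizza, Iyer, Lee, Mele and Mele~\cite{FILMM} proved that they can be learned in polynomial time, and Zhao and Zhuang~\cite{ZZ} obtained efficient learners for two structured non-Gaussian families. These results take the model to be exact. A real device loses photons, has residual nonlinearities, and sometimes fails outright. Calibration should return the best Gaussian description of the device as it is. Estimators based on empirical means cannot do so, because a rare large displacement moves them arbitrarily far.

Finding the best model in a class, with no promise that the device belongs to it, is called \emph{agnostic tomography}. The last open problem of~\cite{FILMM} asks whether this is possible for Gaussian unitaries in an energy-constrained average-case metric. There are two obstacles. The symplectic group is non-compact, and the fidelity is negligible on almost all of it, so a good region must be located from data that may consist mostly of outliers. Within that region, the fidelity is a non-concave function of $\Theta(m^2)$ parameters. We ask:
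\begin{center}
\emph{Can the best Gaussian-unitary approximation to an arbitrary bosonic channel\\ be found in polynomial time, even when that approximation is poor?}
\end{center}
We show that it can, once the inputs carry a large enough constant number of photons per mode.

\subsection{Main results}

We use the standard figure of merit for CV devices~\cite{BFK,HWPC}, the average fidelity on a Gaussian ensemble of coherent states. For a channel $\Phi$ and a Gaussian unitary $G$ on $m$ modes, let
\begin{equation}\label{eq:F}
F(G):=\E\,\bra{\sigma\xi}G^\dagger\,\Phi(\proj{\sigma\xi})\,G\ket{\sigma\xi},
\qquad \xi\sim\mathcal N(0,I_{2m}).
\end{equation}
The ensemble has mean photon number $\sigma^2$ per mode. The quantity $\sqrt{1-F(G)}$ is the root-mean-square purified distance between the outputs of $\Phi$ and $G$, an energy-constrained average-case metric. Write $\opt_z$ for the maximum of $F$ over Gaussian unitaries whose symplectic matrix satisfies $\norm S_\infty\le z$.

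\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
There is an absolute constant $C_0$ such that, for $z\ge1$, $\tau,\eps,\delta\in(0,1)$ and $\sigma^2\ge(2/\tau)^{C_0}$, there is an algorithm with the following properties.
\begin{itemize}
\item \textbf{Given:} black-box access to any $m$-mode channel $\Phi$ with $\opt_z\ge\tau$.
\item \textbf{Using:} coherent probes from the ensemble, and time and queries
\[
(\log 4z)^{\poly(1/\tau)}\cdot\poly\bigl(m,1/\eps,\log(1/\delta)\bigr).
\]
\item \textbf{Outputs:} a Gaussian unitary $\tilde G$ of squeezing at most $2z$ such that $F(\tilde G)\ge\opt_z-\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

The exponents of $m$ and $1/\eps$ do not depend on $\tau$. The required brightness does not depend on $m$, $z$ or $\eps$. Nothing is assumed about the output energy of $\Phi$. Running the algorithm with accuracy $\eps^2$ gives distance at most the optimal distance plus $\eps$, the form of guarantee requested in~\cite{FILMM}. Taking $\tau=\eps$ removes the promise on $\opt_z$, for ensembles with $\sigma^2\ge(2/\eps)^{C_0}$.

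Some lower bound on the brightness is needed, and the average-case metric cannot be replaced by the worst-case one.

\begin{theorem}[Informal, see Theorems~\ref{thm:dim} and~\ref{thm:diamond}]\leavevmode
\begin{enumerate}
\item[(a)] Fix $a\in(0,1]$ and let $\sigma^2=m^{-a}$. Approximating $\opt_z$ within $m^{-3a}$ is NP-hard, even for explicitly described unitaries with $\opt_z\ge0.99$.
\item[(b)] Measure error in the diamond distance constrained to $\bar n\ge m$ photons in total, $\bar n$ an integer. For $\zeta\le1/2$, learning every unitary that is $2\zeta$-close to a Gaussian unitary, to any error below $1/2$, takes $\Omega(e^{\zeta^4m/4})$ queries.
\end{enumerate}
\end{theorem}

\paragraph{Technical contributions and significance.}
To our knowledge, Theorem~\ref{thm:informal} is the first efficient agnostic learner for multimode Gaussian unitaries. In~\cite{FILMM}, the symplectic constraint is a computational obstacle, met by rounding. Here it drives the algorithm. For general linear maps, regression with an $\alpha$-fraction of inliers in dimension $d$ has statistical-query complexity $d^{\poly(1/\alpha)}$~\cite{DKPPS}, because the relevant input direction can be hidden. An infinitesimal symplectic map is a symmetric matrix up to a factor of $\Omega$. Any input direction on which it depends therefore has a partner direction in the output, where it can be seen.

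\subsection{Technical overview}

One run of the algorithm has four stages and succeeds with a probability independent of $m$, $\sigma$ and $\eps$. We repeat it and keep the best candidate.

\paragraph{Removing the squeezing (Sections~\ref{sec:filter} and~\ref{sec:unsqueeze}).}
If $F(G^*)\ge\tau$, heterodyne data overlap the Gaussian law that $G^*$ would produce. A spectral filter estimates the covariance of that law, except that it may overestimate $\poly(1/\tau)$ unknown directions. Purity confines the harmful errors to a few identifiable modes, which we treat by guessing. Each round reduces the residual squeezing to roughly its square root.

\paragraph{Regression (Section~\ref{sec:regression}).}
The same filter now determines all but $\poly(1/\tau)$ rows of the symplectic matrix $S$. The identity $S\Omega S^\top=\Omega$ turns known rows into known columns. Only a block of size $\poly(1/\tau)$ remains to be guessed.

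\paragraph{Approaching the optimum (Section~\ref{sec:approach}).}
Near the resulting estimate, changing the Gaussian unitary amounts to displacing the output by $A\xi+r$, with $\Omega A$ symmetric. Photon counting identifies the few output modes that matter, and two-copy interference identifies the few input directions that matter. If the vector pointing to the optimum were nearly orthogonal to all of them, a pure displacement would beat the optimum. We can thus guess a step towards it from a short list.

\paragraph{Final optimization (Sections~\ref{sec:hessian} and~\ref{sec:final}).}
At the optimum, the Hessian is uniformly negative outside $\poly(1/\tau)$ directions. This would be false for unconstrained $A$. For example, random displacements by $\pm e_1$ give the output profile $e^{-(1+|v|^2)/2}\cosh v_1$, and all $2m$ directions $A=e_1w^\top$ are flat at its maximum. Symmetry of $\Omega A$ couples such directions to strictly concave ones. We maximize over the concave directions by gradient ascent, and over the others by polynomial interpolation.

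\subsection{Related work}

\paragraph{Agnostic tomography.}
Efficient agnostic learners are known for stabilizer product states~\cite{GIKL} and, in suitable regimes, for stabilizer states~\cite{CGYZ} and product states~\cite{Bakshi}. Agnostic learning of qubit processes is studied in~\cite{WLKD}. The closest work is that of Arulandu, Chen, Chen, Li and Ma~\cite{ACCLM}, on finding the pure Gaussian \emph{state} of highest fidelity with an unknown state. A state learner does not directly solve our problem: the output changes with the probe, and the best Gaussian approximations to individual outputs need not come from a single unitary. Following a warm start by a search in a low-dimensional subspace is a strategy used in~\cite{Bakshi}.

\paragraph{Robust statistics and dimension reduction.}
Lemma~\ref{lem:filter} adapts the covariance multifilter of Diakonikolas, Kane, Lee, Pensia and Pittas~\cite{DKLPP}, which builds on~\cite{DKS}. Their model preserves most of the Gaussian sample, whereas a fidelity bound preserves only a small part, so we include a proof. Finding relevant input directions from the influence matrix of a smoothed function is an idea from~\cite{DMN,DKKTZ}. We apply it to an operator-valued function.

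\paragraph{Learning Gaussian objects.}
Adaptive unsqueezing in doubly logarithmically many rounds is due to Bittel, Mele, Eisert and Mele~\cite{BMEM}, for exactly Gaussian states. We also use the symplectic regularization of~\cite{FILMM}.

\subsection{Discussion and open problems}

The polynomials in Theorem~\ref{thm:informal} are large and we have not optimized them. Three questions remain.
\begin{itemize}
\item Is the exponential dependence on $1/\tau$ necessary for bright ensembles? We have no matching lower bound.
\item What is the complexity between $m^{-a}$ and $(2/\tau)^{C_0}$ photons per mode?
\item Does the theorem hold for the entanglement fidelity on a thermal input?
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $n=2m$, logarithms are to base $2$, and $C,c>0$ are absolute constants that may change between occurrences. We write $|v|$ for the Euclidean norm, and $\norm\cdot_\infty$ and $\norm\cdot_2$ for the operator and Hilbert--Schmidt norms. The orthogonal projector onto a subspace $U$ is $P_U$, and $P^\perp=I-P$. The vector $\xi\in\R^n$ is standard Gaussian and $\bx=(\xi,1)\in\R^{n+1}$.

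\subsection{Continuous-variable systems}

We follow the conventions of~\cite{FILMM,Serafini}. The symplectic form is $\Omega$ and the vacuum has covariance $I$. The unitary $G_{r,S}=D_rU_S$ maps a mean $x$ and covariance $V$ to $Sx+r$ and $SVS^\top$. Its squeezing is $\norm S_\infty=\norm{S^{-1}}_\infty$. Global phases are ignored. Heterodyne detection of a Gaussian state has law $\mathcal N(x,(V+I)/2)$.

Let $\hat N$ be the total photon number. For $v\in\R^n$ put $a^\dagger(v)=\sum_j(v_{2j-1}+iv_{2j})a_j^\dagger/\sqrt2$. The coherent state with mean $v$ is $\ket v=e^{-|v|^2/4}e^{a^\dagger(v)}\ket0$. Since $|\langle v|w\rangle|^2=e^{-|v-w|^2/2}$,
\begin{equation}\label{eq:lip}
\bigl\lVert\proj v-\proj w\bigr\rVert_2\le|v-w|.
\end{equation}
In particular $v\mapsto\bra v\rho\ket v$ is $1$-Lipschitz for every state $\rho$.

\subsection{Linear algebra}

A matrix $A$ is \emph{Hamiltonian} if $\Omega A$ is symmetric. If $P,P'$ are orthogonal projectors commuting with $\Omega$, transposing $P\Omega AP'$ gives
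\begin{equation}\label{eq:transpose}
\norm{PAP'}_2=\norm{P'AP}_2 .
\end{equation}

By Williamson's theorem, each $V\succ0$ has a symplectic $T$ with $TVT^\top=\bigoplus_j\nu_jI_2$. The symplectic eigenvalues $\nu_j$, each counted twice, are the singular values of $V^{1/2}\Omega V^{1/2}$. Let $\nu(V)\le\norm V_\infty$ be the largest.

\begin{fact}[Symplectic eigenvalues]\label{fact:symp}\leavevmode
\begin{enumerate}
\item[(a)] If $V\preceq BB^\top$, the ordered singular values of $V^{1/2}\Omega V^{1/2}$ are at most those of $B^\top\Omega B$. In particular, $\nu$ is monotone.
\item[(b)] $\nu(V+I)\le\max\{\nu(V),1\}+\norm V_\infty^{1/2}$.
\item[(c)] The two reduced covariance matrices of a bipartite pure Gaussian state have the same symplectic eigenvalues, apart from those equal to $1$~\cite{BR}.
\end{enumerate}
\end{fact}
For (a), write $V^{1/2}=BW$ with $\norm W_\infty\le1$. For (b), apply (a) to $V+I$ with $B=[V^{1/2}\ I]$, and split $B^\top\Omega B$ into diagonal and off-diagonal blocks.

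\begin{fact}[Heavy subspaces]\label{fact:heavy}
Let $X,\hat X$ be symmetric, with $\norm X_2\le b$ and $\norm{\hat X-X}_2\le\lambda\le b$. Let $U$ be spanned by the eigenvectors of $\hat X$ with eigenvalue above $\lambda$. Then $\dim U\le4b^2/\lambda^2$ and $X\preceq2\lambda I+2bP_U$.
\end{fact}
Both claims follow from $\norm{\hat X}_2\le2b$. We call $U$ a \emph{$\lambda$-heavy subspace} for $X$.

\subsection{Gaussian inequalities}

The Carbery--Wright inequality~\cite{CW} for quadratic polynomials gives
\begin{equation}\label{eq:CW}
\Pr\bigl[|\Theta\bx|^2\le t\norm\Theta_2^2\bigr]\le C\sqrt t
\end{equation}
for every nonzero matrix $\Theta$, in any dimension. Choosing $t$ so that the right side is $\tau/8$ yields the next fact, which defines $\kappa$ for the rest of the paper.

\begin{fact}[Weighted anticoncentration]\label{fact:anti}
There is $\kappa=c\tau^3\le\tau/2$ such that every $h:\R^n\to[0,1]$ with $\E h(\xi)\ge\tau/4$ satisfies
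$\E[h(\xi)\min\{1,|\Theta\bx|^2\}]\ge\kappa\min\{1,\norm\Theta_2^2\}$ for all $\Theta$.
\end{fact}

\begin{fact}[Quadratic forms with random coefficients]\label{fact:bessel}
Let $X_\xi$ be a symmetric matrix depending on $\xi$, possibly of size $1\times1$. Put $\bar X=\E X_\xi$ and $\mathcal K_X=\E[X_\xi\otimes(\bx\bx^\top-I)]$. Then
\[
\E\bigl[(\Theta\bx)^\top X_\xi(\Theta\bx)\bigr]=\Tr[\Theta^\top\bar X\Theta]+\langle\Theta,\mathcal K_X\Theta\rangle,
\qquad \norm{\mathcal K_X}_2^2\le2\,\E\norm{X_\xi}_2^2 .
\]
\end{fact}
The bound is Bessel's inequality for the Hermite polynomials of degrees one and two, applied to each entry of $X_\xi$.

\section{The agnostic tomography problem}

\begin{problem}[Agnostic tomography of Gaussian unitaries]\label{prob}
The parameters $m,\sigma,z,\tau,\eps,\delta$ are known. Given black-box access to an $m$-mode channel $\Phi$ with $\opt_z\ge\tau$, output $(\tilde r,\tilde S)$, with $\tilde S$ symplectic and $\norm{\tilde S}_\infty\le2z$, such that
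\[
\Pr\bigl[F(G_{\tilde r,\tilde S})\ge\opt_z-\eps\bigr]\ge1-\delta .
\]
\end{problem}

The maximum defining $\opt_z$ is attained. Indeed, $F$ is continuous. If $|r|\to\infty$ with $S$ bounded, then $G_{r,S}\ket{\sigma\xi}\to0$ weakly, so $F\to0$ by dominated convergence.

\paragraph{Resources.}
The algorithm prepares coherent states, applies Gaussian unitaries (including squeezers) to at most two outputs at a time, and measures by heterodyne detection or photon counting. These operations are ideal. Classical computation uses real arithmetic, and standard matrix decompositions cost $\poly(m)$, as in~\cite{FILMM}. To estimate $F(G)$, apply $D_{\sigma\xi}^\dagger G^\dagger$ to the output and record whether any photon is found. Accuracy $\eps'$ with confidence $1-\delta'$ costs $O(\log(2/\delta')/\eps'^2)$ queries.

\paragraph{Dependence on $\tau$.}
The symbol $\pp$ stands for $(2/\tau)^{C}$, with a constant that may change between occurrences. It never depends on $m$, $z$, $\sigma$ or $\eps$. A randomized procedure is aborted if it exceeds its time bound or meets an undefined operation.

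\section{Locating a Gaussian unitary of fidelity $\tau$}\label{sec:global}

In this section, $G^*$ is any Gaussian unitary of squeezing at most $2z$ with $F(G^*)\ge\tau$. A \emph{frame} is a known Gaussian unitary $\hat G$, and its \emph{residual} is $\hat G^\dagger G^*=G_{r,S}$. To take a sample in this frame, draw $\xi$, send $\ket{\sigma\xi}$ through $\Phi$, apply $\hat G^\dagger$, and record the heterodyne outcome $y$. If $\Phi$ were $G^*$, the sample would follow the \emph{ideal law}
\begin{equation}\label{eq:ideal}
y=\sigma S\xi+r+g,\qquad g\sim\mathcal N\bigl(0,(SS^\top+I)/2\bigr)\text{ independent of }\xi .
\end{equation}
Let $p$ and $p^*$ be the actual and ideal densities of $(\xi,y)$. Measurement does not decrease fidelity, so $\int\sqrt{pp^*}\ge F(G^*)\ge\tau$. By Cauchy--Schwarz,
\begin{equation}\label{eq:overlap}
\int\min\{p,p^*\}\ge2\alpha,\qquad\alpha:=\tau^2/4 .
\end{equation}
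This overlap survives classical post-processing. Every step below uses fresh samples.

\subsection{Estimation from a small overlap}\label{sec:filter}

\begin{lemma}[Filtering and guessing]\label{lem:filter}
There is $R=\pp$ with the following property. Let $p$ be a law on $\R^d$ satisfying~\eqref{eq:overlap} with $p^*=\mathcal N(\mu,\Sigma)$, $\Sigma\succ0$. Write $\E^*$ for expectation under $p^*$. With $\poly(d/\alpha)$ samples and time, one can do either of the following.
\begin{enumerate}
\item[(a)] With probability at least $2^{-\pp}$, find $\hat\mu$ and $H\succ0$ such that
\[
|H^{-1/2}(\hat\mu-\mu)|\le R,\qquad\norm{H^{-1/2}\Sigma H^{-1/2}-I}_2\le R .
\]
If a specified block of coordinates is standard Gaussian under $p$, the corresponding block of $H$ is also at most $RI$.
\item[(b)] With probability at least $2^{-\poly(d/\alpha)}$, find a quadratic form $q$ on affine functions such that $\E^*\ell^2\le q(\ell)\le R\,\E^*\ell^2$ for all affine $\ell$. Minimizing over the constant term gives a matrix $H$ with $\Sigma\preceq H\preceq R\Sigma$.
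\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (The sample).}
Take $M=\poly(d/\alpha)$ samples $w_i$. Decreasing $\alpha$ slightly, we may assume that $\alpha M/8$ is an integer. Couple each $w_i$ maximally to $w_i^*\sim p^*$, and call $i$ \emph{good} if $w_i=w_i^*$. With probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[(i)] At least $\alpha M$ indices are good.
\item[(ii)] $\frac1M\sum_i\pi(w_i^*)^2\le2\E^*\pi^2$ for all polynomials $\pi$ of degree at most $2$.
\item[(iii)] $\frac1M\sum_{i\in\mathcal I}\ell(w_i^*)^2\ge c\alpha^3\E^*\ell^2$ for all affine $\ell$ and all $\mathcal I$ with $|\mathcal I|\ge\alpha M/2$.
\item[(iv)] The empirical second moment of the standard Gaussian block, if there is one, is at most $2I$.
\end{enumerate}
Properties (i), (ii) and (iv) follow from Chebyshev's inequality, applied in (ii) to the empirical Gram matrix of the Hermite basis. For (iii), combine~\eqref{eq:CW} with uniform convergence over slabs, a class of VC dimension $O(d)$. This shows that, for every $\ell\ne0$, at most $\alpha M/4$ indices have $\ell(w_i^*)^2\le c\alpha^2\E^*\ell^2$.

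For (b), choose a uniformly random set $\mathcal I$. With probability $2^{-M}$ it is the good set. Then a fixed multiple of $\sum_{i\in\mathcal I}\ell(w_i)^2$ is the required form, by (ii) and (iii).

\medskip\noindent\emph{Step 2 (The filter).}
For (a), maintain a set $\mathcal T$ of indices, initially all of them. The invariant is that $\mathcal T$ contains at least $\alpha M/2$ good indices. Let $\hat\mu,H$ be the mean and covariance over $\mathcal T$, and put $u=H^{-1/2}(w-\hat\mu)$. By (iii), $H\succ0$ and $\E^*uu^\top\preceq C\alpha^{-3}I$. Hence every \emph{normalized} polynomial
\[
\pi=b^\top u+u^\top Bu,\qquad |b|^2+\norm B_2^2=1,
\]
has variance at most $s^2:=C\alpha^{-6}$ under $p^*$. Put $\varrho^2=200s^2/\alpha^2$ and $\Lambda=4000\varrho^2/\alpha^2$.

Find the normalized $\pi$ of largest variance over $\mathcal T$, which is an eigenvector computation. Stop if this variance is at most $\Lambda$. Otherwise, consider the two tails formed by the $\alpha M/8$ lowest and the $\alpha M/8$ highest values of $\pi$. Let $t_-\le t_+$ be their inner endpoints. By (ii), the interval $\mathcal J=[\E^*\pi-\varrho,\E^*\pi+\varrho]$ contains the values of all but $\alpha^2M/100$ good indices. It therefore meets $[t_-,t_+]$.
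\begin{itemize}
\item If $t_+-t_->2\varrho$, delete one tail, chosen by a fair coin. At least one tail misses $\mathcal J$, and deleting it removes at most $\alpha^2M/100$ good indices. This case occurs at most $8/\alpha$ times.
\item Otherwise, delete one index, chosen with probability proportional to $(\pi(w_i)-t_-)^2$. Since $|t_--\E^*\pi|\le3\varrho$, the good indices have total weight at most $20\varrho^2M$. The full weight is at least $\alpha M\Lambda/2$. So the deleted index is good with probability at most $\alpha/100$.
\end{itemize}
Consider the process in which every coin selects a tail missing $\mathcal J$, stopped if the invariant fails. It loses at most $8\alpha M/100$ good indices through tails. By Markov's inequality, with probability at least $0.9$ it loses at most $\alpha M/10$ through single deletions, and then the invariant never fails. The actual coins follow this process with probability at least $2^{-8/\alpha}$.

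\medskip\noindent\emph{Step 3 (Termination).}
For each normalized $\pi$, compare both $\E_{\mathcal T}\pi$ and $\E^*\pi$ with the mean over the surviving good indices. Cauchy--Schwarz gives
\[
|\E_{\mathcal T}\pi-\E^*\pi|\le\sqrt{2\Lambda/\alpha}+2s/\sqrt\alpha .
\]
This bounds $|\E^*u|$ and $\norm{\E^*uu^\top-I}_2$ by $\pp$, which proves the two inequalities in (a). The block bound follows from (iv) and $|\mathcal T|\ge\alpha M/2$.
\end{proof}

In case (a), at most $4R^2$ eigenvalues of $H^{-1/2}\Sigma H^{-1/2}$ are below $1/2$. Consequently,
\begin{equation}\label{eq:sandwich}
\Sigma\preceq2RH,\qquad H\preceq2\Sigma+L
\quad\text{for some }L\succeq0\text{ of rank at most }4R^2 .
\end{equation}

\subsection{Removing the squeezing}\label{sec:unsqueeze}

\begin{lemma}[Robust unsqueezing]\label{lem:unsqueeze}
In time $\poly(m,1/\tau,\log4z)$, and with probability at least $(\log4z)^{-\pp}$, one can find a frame whose residual satisfies $\norm S_\infty\le R_1:=60R^2$.
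\end{lemma}

\begin{proof}
Let $V=SS^\top$ for the current residual, and suppose that $\norm V_\infty\le Z$ for a known $Z$. We describe a round that succeeds with probability at least $2^{-\pp}$ and replaces $Z$ by $40R^2\sqrt Z$. Starting from $Z=4z^2$, after $\lceil\log\log(4z^2)\rceil$ rounds we have $Z\le2(40R^2)^2$, as required.

\medskip\noindent\emph{Step 1 (All but a few modes).}
Under~\eqref{eq:ideal}, $y$ has covariance $(\sigma^2+\frac12)V+\frac12I$. Rescale it and add Gaussian noise, so that its ideal covariance becomes $\Sigma=V+I\preceq2ZI$. Apply Lemma~\ref{lem:filter}(a), and let $H'$ be $2RH$ with its eigenvalues capped at $2Z$. Then $H'^{-1}\preceq(2RH)^{-1}+(2Z)^{-1}I\preceq2\Sigma^{-1}$. With~\eqref{eq:sandwich}, this gives
\[
V\preceq2H',\qquad H'\preceq2ZI,\qquad H'\preceq4R\Sigma+2RL .
\]
Fact~\ref{fact:symp}(b) gives $\nu(4R\Sigma)\le\nu_0:=8R\sqrt Z$. Apply Fact~\ref{fact:symp}(a) with $B=[(4R\Sigma)^{1/2}\ (2RL)^{1/2}]$. The blocks of $B^\top\Omega B$ involving $L$ form a matrix of rank at most $8R^2$. So at most $4R^2$ symplectic eigenvalues of $H'$ exceed $\nu_0$.

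Change frame by the Williamson matrix $T$ of $H'$, so that $V$ becomes $V'=TVT^\top$. Let $\mathsf h$ be the modes whose symplectic eigenvalue exceeds $\nu_0$, and $\mathsf l$ the others. From $V'\preceq2TH'T^\top$ we obtain $V'\preceq4ZI$ and $V'_{\mathsf{ll}}\preceq2\nu_0I$.

\medskip\noindent\emph{Step 2 (The remaining modes).}
The matrix $V'$ is the covariance of a pure state. Fact~\ref{fact:symp}(c) gives $\nu(V'_{\mathsf{hh}})\le2\nu_0$, and then (b) gives $\nu(V'_{\mathsf{hh}}+I)\le3\nu_0$. Sample in the new frame, rescale and add noise as before, and keep only the modes $\mathsf h$. Lemma~\ref{lem:filter}(b), in dimension at most $8R^2$, returns $H''\succeq V'_{\mathsf{hh}}$ with $\nu(H'')\le3R\nu_0$.

Change frame by the Williamson matrix of $H''$ on these modes. The two diagonal blocks of the new residual covariance have norms at most $3R\nu_0$ and $2\nu_0$. Its norm is thus at most $5R\nu_0=40R^2\sqrt Z$.
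\end{proof}

\subsection{Regression with a symplectic constraint}\label{sec:regression}

Let $\mathfrak g$ be the space of $n\times(n+1)$ matrices $\theta=[A\ r]$ with $A$ Hamiltonian, so that $\theta\bx=A\xi+r$. Define
\[
\Gamma_\theta:=D_r\,U_{\exp(A/\sigma)} .
\]

\begin{proposition}[Localization]\label{prop:global}
There are $R_0=\pp$ and $\sigma_0=\pp$ such that the following holds for $\sigma\ge\sigma_0$. In time $\poly(m,1/\tau,\log4z)$, and with probability at least $(\log4z)^{-\pp}$, one can find a frame $\hat G$ such that $G^*=\hat G\Gamma_{\theta^*}$ for some $\theta^*\in\mathfrak g$ with $\norm{\theta^*}_2\le R_0$.
\end{proposition}

\begin{proof}
Start from the frame of Lemma~\ref{lem:unsqueeze}. The noise $g$ in~\eqref{eq:ideal} now has covariance at most $R_1^2I$.

\medskip\noindent\emph{Step 1 (Most rows).}
Apply Lemma~\ref{lem:filter}(a) to $(\xi,y)$, so that $H_{\xi\xi}\preceq RI$. Define
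\[
\hat S=\sigma^{-1}H_{y\xi}H_{\xi\xi}^{-1},\qquad
\hat r=\hat\mu_y-\sigma\hat S\hat\mu_\xi,\qquad
K=H_{yy}-H_{y\xi}H_{\xi\xi}^{-1}H_{\xi y}.
\]
The two norms in Lemma~\ref{lem:filter}(a) are invariant under invertible linear changes of coordinates. In the coordinates $(\xi,y-\sigma\hat S\xi)$, the matrix $H$ is $H_{\xi\xi}\oplus K$, and the lower off-diagonal block of $\Sigma$ is $\sigma(S-\hat S)$. Hence
\[
\norm{K^{-1/2}(S-\hat S)}_2\le R^{3/2}/\sigma,\qquad|K^{-1/2}(r-\hat r)|\le R .
\]
The variational property of the Schur complement gives $K\preceq[-\sigma S\ \,I]H[-\sigma S\ \,I]^\top$. By~\eqref{eq:sandwich}, this is at most $2R_1^2I$ plus a matrix of rank at most $4R^2$. So the projector $\Pi$ onto the eigenvalues of $K$ above $2R_1^2$ has rank $k\le4R^2$, and
\begin{equation}\label{eq:rows}
\norm{\Pi^\perp(S-\hat S)}_2\le\pp/\sigma,\qquad|\Pi^\perp(r-\hat r)|\le\pp .
\end{equation}

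\medskip\noindent\emph{Step 2 (Most columns).}
Put $X=\Omega\hat S^\top\Pi^\perp$. By~\eqref{eq:rows}, it is within $\pp/\sigma$ of $\Omega S^\top\Pi^\perp$, whose nonzero singular values are at least $1/R_1$. For $\sigma_0$ large, $X$ therefore has rank $n-k$, and its pseudoinverse satisfies $\norm{X^+}_\infty\le2R_1$. Let $P=I-XX^+$, a projector of rank $k$. Since $S\Omega S^\top=\Omega$, we have $\norm{SX-\Omega\Pi^\perp}_2\le\pp/\sigma$. Multiplying by $X^+$ gives $\norm{SP^\perp-\Omega\Pi^\perp X^+}_2\le\pp/\sigma$. The known matrix $S_0=\Omega\Pi^\perp X^++\Pi^\perp\hat SP$ thus satisfies
\[
S=S_0+\Pi SP+E,\qquad\norm E_2\le\pp/\sigma .
\]

\medskip\noindent\emph{Step 3 (The remaining block).}
Let $y'=\Pi(y-\sigma S_0\xi)$. Under the ideal law,
\[
y'=(\sigma\Pi SP\xi+\Pi r)+\Pi(\sigma E\xi+g),
\]
and each coordinate of the last term has second moment at most $\pp$. Apply Lemma~\ref{lem:filter}(b) to the $2k$-dimensional vector $(P\xi,y')$. For each coordinate $y'_j$, choose the affine function $\ell_j$ of $P\xi$ that minimizes $q(y_j'-\ell_j)$. Then $\E^*(y_j'-\ell_j)^2\le\pp$, so $\ell_j$ is within $\pp$ in $L^2$ of the $j$th coordinate of $\sigma\Pi SP\xi+\Pi r$. The $L^2$ norm of an affine function of $\xi$ is the Euclidean norm of its coefficients. Combining these estimates with Steps 1 and 2 gives $S_1,r_1$ with $\norm{S_1-S}_2\le\pp/\sigma$ and $|r_1-r|\le\pp$.

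\medskip\noindent\emph{Step 4 (Rounding).}
Let $T=-\Omega S_1^\top\Omega S_1$, so that $\norm{T-I}_2\le\pp/\sigma<1/2$. The matrix $S_2=S_1T^{-1/2}$, with the principal root, is symplectic~\cite[Section~4.3]{FILMM}. The binomial series gives $\norm{S_2-S}_2\le\pp/\sigma$. Multiply the frame by $G_{r_1,S_2}$. The new residual has displacement $S_2^{-1}(r-r_1)$, of norm at most $\pp$. Its symplectic matrix $S_2^{-1}S$ is within $\pp/\sigma$ of $I$, so its principal logarithm is Hamiltonian and has Hilbert--Schmidt norm at most $\pp/\sigma$.
\end{proof}

The cost in Proposition~\ref{prop:global} does not grow with $\sigma$, while the error in the symplectic matrix falls as $1/\sigma$. The trade of energy for precision found in~\cite{FILMM} thus persists, in list-decoding form, at any constant fidelity.

\section{Optimizing the fidelity locally}\label{sec:local}

Fix a frame $\hat G$ and put
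\[
\rho_\xi=D_{\sigma\xi}^\dagger\hat G^\dagger\Phi(\proj{\sigma\xi})\hat GD_{\sigma\xi},
\qquad Q_\xi(v)=\bra v\rho_\xi\ket v .
\]
One query prepares $\rho_\xi$. On $\mathfrak g$ we consider the objective and its linearized version,
\[
f(\theta)=F(\hat G\Gamma_\theta),\qquad f_0(\theta)=\E\,Q_\xi(\theta\bx).
\]
Replacing $\rho_\xi$ by $D_{\theta\bx}^\dagger\rho_\xi D_{\theta\bx}$ translates the argument of $f_0$ by $\theta$. We call this \emph{recentering at $\theta$}. It can be done physically, because $\xi$ is known.

\subsection{Dimension-free analyticity}

For an arbitrary $n\times(n+1)$ matrix $\Theta$ and a Hamiltonian matrix $B$, let
\[
\psi_\xi(\Theta,B)=D_{\Theta\bx}U_{\exp B}\ket0,\qquad
\mathcal F(\Theta,B)=\E\,\langle\psi_\xi,\rho_\xi\psi_\xi\rangle .
\]

\begin{lemma}[Analyticity]\label{lem:analytic}
For any measurable family of states $\rho_\xi$ and any real $\Theta_0$, the function $\mathcal F$ extends holomorphically to the complex Hilbert--Schmidt ball of radius $c$ around $(\Theta_0,0)$, and $|\mathcal F|\le C$ there.
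\end{lemma}

\begin{proof}
By recentering, assume $\Theta_0=0$. Write $D_v=e^{L_v}$ and $U_{\exp B}=e^{K_B}$. Here $L_v$ is linear and $K_B$ is quadratic and normal ordered in the ladder operators. Extend both complex-linearly in $v$ and $B$. On vectors with at most $p$ photons, the usual ladder-operator estimates bound their norms by $C|v|\sqrt{p+1}$ and $C\norm B_2(p+2)$. Therefore
\[
\frac{\norm{L_v^jK_B^k\ket0}}{j!\,k!}
\le\frac{(C|v|)^j}{j!}\sqrt{\frac{(2k+j)!}{(2k)!}}\,(2C\norm B_2)^k
\le\frac{(\sqrt2C|v|)^j}{\sqrt{j!}}\,(4C\norm B_2)^k .
\]
Minkowski's inequality and the Gaussian moment formula give $\E|\Theta\bx|^{2j}\le2^jj!\norm\Theta_2^{2j}$. With $v=\Theta\bx$, the $(j,k)$ term of the series for $\psi_\xi$ thus has $L^2$ norm at most $(2C\norm\Theta_2)^j(4C\norm B_2)^k$. On a ball of absolute radius, the series defines a bounded holomorphic $L^2$-valued function. It equals $\psi_\xi$ at real arguments, since finite-photon vectors are analytic for the generators. The extension is $\E\langle\psi_\xi(\overline\Theta,\overline B),\rho_\xi\psi_\xi(\Theta,B)\rangle$.
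\end{proof}

For $\theta=[A\ r]$ we have
\[
f(\theta)=\mathcal F\bigl([\sigma(e^{A/\sigma}-I)\ \ r],A/\sigma\bigr),\qquad f_0(\theta)=\mathcal F(\theta,0).
\]
Let $\sigma\ge CR_0^2$, and consider a real point with $\norm A_2\le3R_0$ and arbitrary $r$. On a complex ball of radius $c$ around it, the two arguments of $\mathcal F$ differ by at most $CR_0^2/\sigma$. Cauchy's estimates give, on a ball of absolute radius and in the operator norm of multilinear forms,
\begin{equation}\label{eq:derivs}
\norm{\nabla^jf},\ \norm{\nabla^jf_0}\le C,\qquad
\norm{\nabla^j(f-f_0)}\le CR_0^2/\sigma\qquad(0\le j\le3).
\end{equation}

\paragraph{Standing assumptions.}
For the rest of this section, $0<\eta\le c\kappa^3$ and $\sigma\ge CR_0^2/\eta$, with $c$ small and $C$ large. We assume that some $\theta^*\in\mathfrak g$ satisfies
\begin{equation}\label{eq:standing}
\norm{\theta^*}_2\le R_0,\qquad f(\theta^*)\ge\tau,\qquad
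f([A\ r])\le f(\theta^*)+\eta\ \text{ whenever }\norm A_2\le3R_0 .
\end{equation}
By~\eqref{eq:derivs}, it follows that
\begin{equation}\label{eq:standing0}
f_0(\theta^*)\ge\tau/2,\qquad
f_0([A\ r])\le f_0(\theta^*)+2\eta\ \text{ whenever }\norm A_2\le3R_0 .
\end{equation}

\subsection{Few flat directions}\label{sec:hessian}

\begin{lemma}[Hessian at a near-maximizer]\label{lem:hessian}
On a subspace of $\mathfrak g$ of codimension at most $k_0:=\lceil C\kappa^{-4}\rceil$, we have $\nabla^2f_0(\theta^*)\preceq-\frac\kappa3I$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Form of the Hessian).}
Recenter at $\theta^*$. Put $q_\xi=Q_\xi(0)$ and $q=\E q_\xi\ge\tau/2$. Expanding $\ket v$ to second order gives $\nabla^2Q_\xi(0)=-q_\xi I+X_\xi$, where
\[
\tfrac12v^\top X_\xi v=\bra0a(v)\rho_\xi a^\dagger(v)\ket0+\operatorname{Re}\bra0\rho_\xi a^\dagger(v)^2\ket0 .
\]
The one-photon block of $\rho_\xi$ has trace at most $1$, and $\norm{\rho_\xi\ket0}\le1$. Hence $\norm{X_\xi}_2\le4$. By Fact~\ref{fact:bessel}, the Hessian of $f_0$ in direction $\Theta$ is
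\begin{equation}\label{eq:hess}
-\Tr[\Theta Y\Theta^\top]+\Tr[\Theta^\top\bar X\Theta]+\langle\Theta,\mathcal K_X\Theta\rangle,
\qquad Y=\E[q_\xi\bx\bx^\top],
\end{equation}
and $Y-qI$, $\bar X$ and $\mathcal K_X$ all have Hilbert--Schmidt norm at most $6$. Fact~\ref{fact:anti} gives $Y\succeq\kappa I$.

The Hessian in the displacement directions is $\bar X-qI$. A symmetric second difference with step $\eta^{1/3}$, together with~\eqref{eq:derivs} and~\eqref{eq:standing0}, bounds it above by $C\eta^{1/3}I$. Thus $\bar X\preceq(q+\kappa/8)I$.

\medskip\noindent\emph{Step 2 (Removing large eigenvalues).}
Let $\lambda=\kappa/100$. Choose an $\Omega$-invariant $U\subseteq\R^n$ of dimension $O(\lambda^{-2})$ as follows. It contains the eigenvectors of $\bar X$ with eigenvalue above $\lambda$ in absolute value, and $U\oplus\R$ contains those of $Y-qI$. With $P=P_U$ and $\bar P=P_{U\oplus\R}$,
\[
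Y\succeq\kappa\bar P+q\bar P^\perp-2\lambda I,\qquad
\bar X\preceq(q+\kappa/8)P+2\lambda I .
\]
Restrict to those $\Theta\in\mathfrak g$ that satisfy $P\Theta\bar P=0$ and are orthogonal to the eigenvectors of $\mathcal K_X$ with eigenvalue above $\lambda$. These are $O(\lambda^{-4})$ linear conditions. For such $\Theta$, the quantity~\eqref{eq:hess} is at most
\[
-\kappa\norm{P^\perp\Theta\bar P}_2^2+\tfrac\kappa8\norm{P\Theta\bar P^\perp}_2^2
-q\norm{P^\perp\Theta\bar P^\perp}_2^2+5\lambda\norm\Theta_2^2 .
\]

\medskip\noindent\emph{Step 3 (Symplecticity).}
By~\eqref{eq:transpose}, $\norm{P\Theta\bar P^\perp}_2\le\norm{P^\perp\Theta\bar P}_2$. Since $q\ge\kappa$, the last display is at most $-(\frac7{16}\kappa-5\lambda)\norm\Theta_2^2\le-\frac\kappa3\norm\Theta_2^2$.
\end{proof}

\subsection{Approaching the optimum}\label{sec:approach}

The radius $R_0$ is too large for the Hessian at $\theta^*$ to be useful. We reduce it using two kinds of statistics.

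\paragraph{Output directions.}
Define a positive semidefinite $n\times n$ matrix $N_\xi$ by
\[
v^\top N_\xi v=\Tr\bigl[\rho_\xi\,a^\dagger(v)(\hat N+1)^{-1}a(v)\bigr].
\]
The observable equals $|v|^2/2$ times the fraction of photons in the mode $v$, and is zero on the vacuum. It is measured by an interferometer and photon counters. Summing over a basis gives $\Tr N_\xi\le1$. Thus $\norm{\bar N}_2\le1$ and $\norm{\mathcal K_N}_2\le\sqrt2$. By polarization, each entry of $\bar N$ and $\mathcal K_N$ has an unbiased estimator of variance $O(1)$.

\begin{lemma}[Displacing an empty mode]\label{lem:empty}
If $v=u+w$ with $u\perp w$, then
\[
\bigl|Q_\xi(v)-e^{-|w|^2/2}Q_\xi(u)\bigr|\le2\sqrt{1+|v|^2/2}\,\sqrt{w^\top N_\xi w}.
\]
\end{lemma}

\begin{proof}
Differentiating $e^{a^\dagger(u+tw)}\ket0$ in $t$ gives
\[
\ket v-e^{-|w|^2/4}\ket u=\int_0^1e^{-(1-t^2)|w|^2/4}\,a^\dagger(w)\ket{u+tw}\,dt .
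\]
Moreover,
\[
\norm{\rho_\xi^{1/2}a^\dagger(w)\ket{u+tw}}
\le\norm{\rho_\xi^{1/2}a^\dagger(w)(\hat N+1)^{-1/2}}_2\,\norm{(\hat N+1)^{1/2}\ket{u+tw}}
\le\sqrt{w^\top N_\xi w}\,\sqrt{1+|v|^2/2}.
\]
This bounds the difference between the square roots of $Q_\xi(v)$ and $e^{-|w|^2/2}Q_\xi(u)$. Both roots lie in $[0,1]$.
\end{proof}

\paragraph{Input directions.}
Fix $s\in(0,1)$, put $t=\sqrt{1-s^2}$, and let $\omega,\omega'$ be standard Gaussian vectors, independent of each other and of $\xi$. The Ornstein--Uhlenbeck smoothing of $\rho$ is $\rho'_\xi=\E_\omega\rho_{t\xi+s\omega}$. Its influence matrix is
\[
J_{ij}=\E\Tr[\partial_i\rho'_\xi\,\partial_j\rho'_\xi]
=\frac{t^2}{s^2}\,\E\bigl[\omega_i\omega'_j\Tr(\rho_{t\xi+s\omega}\,\rho_{t\xi+s\omega'})\bigr],
\]
by Gaussian integration by parts. It is positive semidefinite, and the Hermite expansion gives $\Tr J\le\max_{k\in\mathbb N}kt^{2k}\le s^{-2}$. The overlap of two states is the mean photon parity of the difference port after balanced beam splitters. So each entry of $J$ has an unbiased two-query estimator of variance at most $s^{-4}$. Each of the two probes is distributed according to the ensemble.

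\begin{lemma}[Ignoring uninfluential inputs]\label{lem:influence}
If $B\in\R^{n\times n}$ has row space $\mathcal R$, then
\[
\E\,Q_\xi(B\xi)\le\sup_{r}f_0([0\ r])+\sqrt2\,s\norm B_2+\sqrt{\Tr[P_{\mathcal R}J]} .
\]
\end{lemma}

\begin{proof}
Let $\Psi_\xi=\proj{B\xi}$. By~\eqref{eq:lip}, smoothing changes $\Psi$ by at most $\sqrt{2(1-t)}\norm B_2\le\sqrt2s\norm B_2$ in the Hilbert--Schmidt-valued $L^2$ norm. Smoothing is self-adjoint, so $\E\Tr[\rho_\xi\Psi_\xi]$ differs from $\E\Tr[\rho'_\xi\Psi_\xi]$ by at most this amount.

Since $\Psi_\xi$ depends only on $P_{\mathcal R}\xi$, we may replace $\rho'_\xi$ by its conditional expectation given $P_{\mathcal R}\xi$. By the Gaussian Poincar\'e inequality, this is within $\sqrt{\Tr[P_{\mathcal R}J]}$ of the constant $\E\rho_\xi$ in $L^2$. Finally, $\Tr[(\E\rho_\xi)(\E\Psi_\xi)]=\E_\omega f_0([0\ \,B\omega])$.
\end{proof}

\begin{proposition}[Approaching $\theta^*$]\label{prop:approach}
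Let $1/\pp\le\delta_0\le1$, put $\gamma=\kappa\delta_0^2/12$, and suppose that $\eta\le\gamma/8$. In time $\poly(m,1/\tau)$, and with probability at least $2^{-\pp}$, one can find $\theta_1\in\mathfrak g$ with $\norm{\theta_1-\theta^*}_2\le\delta_0$.
\end{proposition}

\begin{proof}
With $c$ sufficiently small, set
\[
\beta=s=c\gamma/R_0,\qquad\lambda=(\beta/R_0)^2,\qquad\lambda'=c\gamma^2\lambda^2 .
\]
Let $\theta$ be the current point, initially $0$. Suppose that $\Delta=\theta^*-\theta=[A\ r]$ satisfies $\delta_0<\norm\Delta_2\le R_0$. Recenter at $\theta$. Since $\norm\theta_2\le2R_0$, \eqref{eq:standing0} now gives
\begin{equation}\label{eq:beats}
f_0(\Delta)\ge\tau/2,\qquad f_0(\Delta)\ge\sup_{r'}f_0([0\ r'])-2\eta .
\end{equation}

\medskip\noindent\emph{Step 1 (A small subspace).}
Estimate $\bar N$, $\mathcal K_N$ and $J$ with $\poly(m,1/\tau)$ queries. With probability at least $1/2$, Fact~\ref{fact:heavy} yields the following subspaces, all of dimension at most $\pp$:
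\begin{itemize}
\item an $\Omega$-invariant $U$ containing a $\lambda$-heavy subspace for $\bar N$, with $\dim U\le8/\lambda^2$;
\item an $\Omega$-invariant $W\supseteq U$ containing a $\lambda'$-heavy subspace for $J$;
\item a $\lambda$-heavy subspace $\mathcal E\subseteq\R^{n\times(n+1)}$ for $\mathcal K_N$.
\end{itemize}
Define
\[
\mathcal L=\{P_U\Theta P_{W\oplus\R}:\Theta\in\R^{n\times(n+1)}\}+\{P_U^\perp\Theta:\Theta\in\mathcal E\}.
\]
Its dimension is at most a known $k_1=\pp$. We claim that $\norm{P_{\mathcal L}\Delta}_2>\beta$. Suppose otherwise.

\medskip\noindent\emph{Step 2 (Part of $\Delta$ points into empty modes).}
Decompose $\Delta$ orthogonally as
\[
\Delta=P_U\Delta P_{W\oplus\R}+[B\ 0]+\Delta',\qquad B=P_UAP_W^\perp,\qquad\Delta'=P_U^\perp\Delta .
\]
The first term has norm at most $\beta$. By~\eqref{eq:transpose} and $W\supseteq U$,
\[
\norm B_2=\norm{P_W^\perp AP_U}_2\le\norm{\Delta'}_2 .
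\]
Hence $\norm{\Delta'}_2^2\ge(\delta_0^2-\beta^2)/2\ge\delta_0^2/4$. Also $\norm{P_{\mathcal E}\Delta'}_2\le\beta$, because $\langle\Delta',\Theta\rangle=\langle\Delta,P_U^\perp\Theta\rangle$. Facts~\ref{fact:heavy} and~\ref{fact:bessel} give
\[
\E\bigl[(\Delta'\bx)^\top N_\xi(\Delta'\bx)\bigr]\le4\lambda R_0^2+3\beta^2=7\beta^2 .
\]
Put $h(\xi)=Q_\xi(B\xi)$. Apply Lemma~\ref{lem:empty} with $u=P_U\Delta\bx$ and $w=\Delta'\bx$, followed by Cauchy--Schwarz and~\eqref{eq:lip}. This gives
\[
f_0(\Delta)\le\E\bigl[e^{-|\Delta'\bx|^2/2}h(\xi)\bigr]+8R_0\beta,\qquad 8R_0\beta\le\gamma/4 .
\]
In particular $\E h\ge\tau/4$. Since $1-e^{-x/2}\ge\frac13\min\{1,x\}$, Fact~\ref{fact:anti} shows that the exponential factor costs at least $\kappa\delta_0^2/12=\gamma$. Therefore $f_0(\Delta)\le\E h-3\gamma/4$.

\medskip\noindent\emph{Step 3 (The rest is no better than a displacement).}
The row space $\mathcal R$ of $B$ lies in $W^\perp$ and has dimension at most $\dim U$. So $\Tr[P_{\mathcal R}J]\le16\lambda'/\lambda^2$. Lemma~\ref{lem:influence} gives $\E h\le\sup_{r'}f_0([0\ r'])+\gamma/4$. Together with Step 2, this contradicts~\eqref{eq:beats}, and the claim follows.

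\medskip\noindent\emph{Step 4 (The walk).}
Project $\mathcal L$ onto $\mathfrak g$. Since $\Delta\in\mathfrak g$, its component in the resulting subspace also has norm above $\beta$. Choose $d$ uniformly among the vectors of an orthonormal basis of that subspace and their negatives. With probability at least $1/(2k_1)$, we have $\langle d,\Delta\rangle\ge\beta/\sqrt{k_1}$. The update $\theta\gets\theta+\beta d/\sqrt{k_1}$ then lowers $\norm\Delta_2^2$ by at least $\beta^2/k_1$.

After at most $k_1R_0^2/\beta^2\le\pp$ successful updates, $\norm\Delta_2\le\delta_0$. The procedure guesses the number of updates uniformly in this range.
\end{proof}

\subsection{Reaching accuracy $\eps$}\label{sec:final}

\begin{proposition}[Final optimization]\label{prop:final}
Let $\delta_0=c\kappa^2/\sqrt{k_0}$ with $c$ sufficiently small, and suppose that $\eta\le\delta_0^2$. Given $\theta_1\in\mathfrak g$ within $\delta_0$ of $\theta^*$, one can find, with probability at least $1/2$, a point $\tilde\theta\in\mathfrak g$ with $\norm{\tilde\theta-\theta^*}_2\le1$ and $f(\tilde\theta)\ge f(\theta^*)-\eps/2$. The time is $2^{\pp}\poly(m,1/\eps)$.
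\end{proposition}

\begin{proof}
By sampling, finite differences and~\eqref{eq:derivs}, the value, gradient and Hessian of $f$ can be estimated to accuracy $\eps'$ in time $\poly(m,1/\eps')$. A logarithmic overhead makes all the estimates below simultaneously correct with probability at least $1/2$.

\medskip\noindent\emph{Step 1 (Splitting the variables).}
By Lemma~\ref{lem:hessian} and~\eqref{eq:derivs}, $\nabla^2f(\theta_1)$ has at most $k_0$ eigenvalues above $-\kappa/4$. Estimate it within $\kappa/20$. Let $\mathcal V$ be spanned by the eigenvectors of the estimate with eigenvalue above $-\kappa/5$, so that $k:=\dim\mathcal V\le k_0$. Write $\phi(u,v)=f(\theta_1+u+v)$ for $u\in\mathcal V$ and $v\in\mathcal V^\perp$. Then $\mathcal H:=\nabla_v^2\phi(0,0)\preceq-\frac\kappa7I$.

Near-optimality~\eqref{eq:standing} and the bound on $\nabla^2f$ give $\norm{\nabla f(\theta^*)}\le C\sqrt\eta$. Hence $\norm{\nabla\phi(0,0)}\le C\delta_0$.

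\medskip\noindent\emph{Step 2 (Eliminating $v$).}
Take $a=c_1\kappa$ and $b=c_2\kappa a$ for small constants $c_1,c_2$. Choose the constant in $\delta_0$ so that $4\sqrt{k_0}\,\delta_0\le b$. For complex $\norm u_2\le b$, consider the map
\[
v\longmapsto v-\mathcal H^{-1}\nabla_v\phi(u,v)
\]
on the complex ball $\norm v_2\le a$. Its derivative has norm at most $Ca/\kappa\le1/2$, and it moves the origin by at most $Cb/\kappa\le a/2$. It is therefore a contraction of the ball. Its fixed point $v(u)$ is holomorphic in $u$, as a uniform limit of iterates, and is real for real $u$.

For real $u$, the function $\phi(u,\cdot)$ is $\kappa/8$-strongly concave on the real ball. So
\[
h(u):=\phi(u,v(u))=\max_{\norm v_2\le a}\phi(u,v).
\]
Projected gradient ascent with estimated gradients computes $v(u)$ and $h(u)$ to accuracy $\eps'$ in time $\poly(m,1/\kappa,1/\eps')$. The cube $[-\delta_0,\delta_0]^k$ contains the $\mathcal V$-component of $\theta^*-\theta_1$, and $\delta_0\le a$. Thus the maximum of $h$ on the cube is at least $f(\theta^*)$. If $k=0$, we are done.

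\medskip\noindent\emph{Step 3 (Maximizing over $u$).}
The function $h$ is holomorphic and bounded by $C$ on the polydisc of radius $3\delta_0$. In each coordinate, Chebyshev interpolation of degree $D$ has error $O(2^{-D})$ and Lebesgue constant $\Lambda_D=O(\log D)$~\cite[Theorems~8.2 and~15.2]{Trefethen}. By telescoping over the coordinates, the tensor-product interpolant has error $O(k\Lambda_D^k2^{-D})$. Take $D=O(k\log2k+\log(1/\eps))$, and evaluate $h$ at the $(D+1)^k$ nodes within $\eps/(20\Lambda_D^k)$. The result is a polynomial within $\eps/10$ of $h$ on the cube.

Feasibility of $O(k)$ polynomial inequalities of degree at most $kD$ in $k$ variables can be decided in $(kD)^{O(k)}$ operations~\cite{Renegar}. Bisect first on the value and then on the coordinates. Since $h$ is $C$-Lipschitz on the cube, this finds a point $\tilde u$ at which $h$ is within $\eps/3$ of its maximum. Output $\theta_1+\tilde u+v(\tilde u)$, computed to sufficient accuracy.

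Finally, $(\ln(1/\eps))^j\le j!/\eps$ for every $j$. Hence $(kD)^{O(k)}\le2^{\poly(k)}/\eps$, which gives the time bound.
\end{proof}

\section{End-to-end agnostic learning}

\begin{theorem}[Agnostic learning of Gaussian unitaries]\label{thm:main}
There are absolute constants $C_0,C_1$ such that the following holds. Let $m\ge1$, $z\ge1$, $\tau,\eps,\delta\in(0,1)$ and $\sigma^2\ge(2/\tau)^{C_0}$. Then Problem~\ref{prob} can be solved with time and query complexity at most
\[
(\log4z)^{(2/\tau)^{C_1}}\left(\frac{m\log(2/\delta)}{\eps}\right)^{C_1}.
\]
Each probe is a coherent state whose marginal distribution is the ensemble in~\eqref{eq:F}.
\end{theorem}

\begin{proof}
\emph{Step 1 (Parameters).}
Take $R_0,\sigma_0$ from Proposition~\ref{prop:global}, and $\delta_0$ from Proposition~\ref{prop:final}. They depend only on $\tau$. Next choose $\eta=1/\pp$ below $c\kappa^3$ and $\kappa\delta_0^2/96$. Finally, choose $C_0$ so that $\sigma\ge\max\{\sigma_0,CR_0^2/\eta\}$.

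\medskip\noindent\emph{Step 2 (The target).}
A maximizer at squeezing $z$ might lie on the boundary of the allowed set, so we choose the target with some slack. Let $z_j=(1+\eta/4)^jz$ for $0\le j\le\lceil1/\eta\rceil$. All these values are at most $2z$. The sequence $\opt_{z_j}$ is nondecreasing and lies in $[0,1]$, so $\opt_{z_{j+1}}\le\opt_{z_j}+\eta$ for some $j$. Let $G^*$ attain $\opt_{z_j}$, and let $S^*$ be its symplectic matrix. Then $F(G^*)\ge\opt_z\ge\tau$. The algorithm does not need to know $j$.

\medskip\noindent\emph{Step 3 (One run).}
Run the procedures of Propositions~\ref{prop:global}, \ref{prop:approach} and~\ref{prop:final} in order. Suppose that the first succeeds, so that $G^*=\hat G\Gamma_{\theta^*}$ with $\theta^*=[A^*\ r^*]$. For $\norm A_2\le3R_0$, the symplectic matrix of $\hat G\Gamma_{[A\ r]}$ is $S^*e^{-A^*/\sigma}e^{A/\sigma}$. Its norm is at most $z_je^{4R_0/\sigma}\le z_{j+1}$. Thus~\eqref{eq:standing} holds, and the other two propositions apply.

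With probability at least $p_0=(\log4z)^{-\pp}$, the run therefore returns a Gaussian unitary of squeezing at most $2z$ and fidelity at least $\opt_z-\eps/2$.

\medskip\noindent\emph{Step 4 (Selection).}
Perform $\lceil p_0^{-1}\ln(2/\delta)\rceil$ independent runs. Except with probability $\delta/2$, one succeeds. Discard candidates of squeezing above $2z$, and add the identity as a candidate. Estimate all their fidelities within $\eps/4$, with total failure probability $\delta/2$, and output the one with the highest estimate. Its fidelity is at least $\opt_z-\eps$. The cost is as stated, since $\log4z\ge2$.
\end{proof}

\section{Limits of agnostic learning}

\subsection{Dim ensembles}

\begin{theorem}[NP-hardness at high fidelity]\label{thm:dim}
Fix $a\in(0,1]$. From a graph on $k$ vertices, one can construct in polynomial time an integer $m=\poly(k)$ and a unitary channel on $m$ modes with the following properties. It acts on the first $k$ modes, by $O(k^2)$ rotations between pairs of Fock states. For $\sigma^2=m^{-a}$ and every $z\ge1$, we have $\opt_z\ge0.99$, and any estimate of $\opt_z$ within $m^{-3a}$ determines the size of a maximum cut.
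\end{theorem}

Maximum cut is NP-hard~\cite{GJS}. In the instances below $\opt_z$ does not depend on $z$, and the fidelity of a candidate can be estimated. So a $\poly(m,1/\eps)$-time learner for these ensembles that runs on a standard quantum computer would imply $\mathsf{NP}\subseteq\mathsf{BQP}$.

\begin{proof}
Let $E$ be the edge set, $\mu$ the maximum cut size, and $L=4k^4$. Take the least $m$ with $m^a\ge C_2k^7$, for a large constant $C_2$. Then $\vartheta:=\sigma\sqrt k$ is as small a constant as we wish, or smaller.

For each Fock state $\ket{\mathbf n}$ of the first $k$ modes with one or two photons, let $U$ rotate the plane spanned by $\ket{\mathbf n}$ and $\ket{\mathbf n+4e_1}$ so that
\[
\bra{\mathbf n}U\ket{\mathbf n}=
\begin{cases}
1&\mathbf n=2e_j,\\
-1/L&\mathbf n=e_i+e_j,\ \{i,j\}\in E,\\
0&\text{otherwise.}
\end{cases}
\]
Let $U$ fix all other Fock states. The channel applies $U$ to the first $k$ modes and leaves the others alone.

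\medskip\noindent\emph{Step 1 (A passive unitary is optimal).}
Let $F_{\rm id}$ denote~\eqref{eq:F} for the identity channel. Since $U$ fixes the vacuum, $|F-F_{\rm id}|\le C\vartheta$ everywhere. In particular $F(I)\ge0.99$.

Take any $G$ with $F(G)\ge F(I)$. By the polar decomposition, $G=U_OD_rU_{\exp B}$, with $O$ orthogonal symplectic and $B$ symmetric Hamiltonian. With $S=Oe^B$, a Gaussian integral gives
\[
F_{\rm id}(G)=\frac{e^{-(Or)^\top\Xi^{-1}(Or)/2}}{\sqrt{\det\Xi}},
\qquad\Xi=\frac{SS^\top+I}2+\sigma^2(S-I)(S-I)^\top .
\]
The first summand of $\Xi$ has determinant $\det\cosh B\ge1+\norm B_2^2/2$. From $F_{\rm id}(G)\ge1-C\vartheta$, we conclude in turn that $\norm B_2$, $\sigma\norm{S-I}_2$, $|r|$ and $\sigma\norm{O-I}_2$ are $O(\sqrt\vartheta)$.

Fix this $O$, and let $\varphi(r',B')=F(U_OD_{r'}U_{\exp B'})$ for symmetric Hamiltonian $B'$. On the unit ball we have $\sigma\norm{e^{B'}-O^\top}_2=O(\sqrt\vartheta)$. By~\eqref{eq:lip}, $\varphi$ is there within $O(\sqrt\vartheta)$ of
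\[
\varphi_0(r',B')=|\bra0D_{r'}U_{\exp B'}\ket0|^2,
\]
whose Hessian at the origin is at most $-\frac12I$. Also $\varphi(r',B')=\mathcal F([\sigma e^{B'}\ r'],B')$ for the family $U_O^\dagger\Phi(\proj{\sigma\xi})U_O$. By Lemma~\ref{lem:analytic}, both $\varphi$ and $\varphi_0$ have bounded third derivatives on a ball of absolute radius. Second differences show that their Hessians at the origin differ by $O(\vartheta^{1/6})$. So $\varphi$ is concave on a ball of absolute radius, and this ball contains $(r,B)$.

The unitary $U$ preserves photon number modulo $4$. It therefore commutes with the quarter-turn phase shift of all modes, which also commutes with $U_O$ and preserves the ensemble. Hence $\varphi(r',B')=\varphi(\Omega r',-B')$, and so $\nabla\varphi(0,0)=0$. Concavity gives $F(G)\le F(U_O)$. Thus $\opt_z$ is the maximum of $F$ over passive unitaries, for every $z\ge1$.

\medskip\noindent\emph{Step 2 (Expansion).}
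Fix a passive unitary. Let $X$ be the upper-left $k\times k$ block of its unitary mode matrix, so $\norm X_\infty\le1$. Let $x,y\in\mathbb C^k$ be the complex amplitudes of the first $k$ modes before and after it. Its fidelity is at most $\E|\bra yU\ket x|^2$, with equality if it fixes the remaining modes.

Let $K$ be the two-photon block of $U$, and put $w=|x|^2+|y|^2$. Apart from the vacuum entry and $K$, every nonzero entry of $U$ joins sectors whose photon numbers sum to at least $6$. Hence
\[
|\bra yU\ket x|^2=1-w+\tfrac12w^2+\operatorname{Re}\langle y^{\otimes2},Kx^{\otimes2}\rangle+O(w^3).
\]
Both $x$ and $y$ are circular Gaussians of covariance $\sigma^2I$, and $\E yx^\dagger=\sigma^2X$. Wick's formula gives
\[
\E|\bra yU\ket x|^2=c_0+\sigma^4\bigl(\norm X_2^2+2p(X)\bigr)+O(k^3\sigma^6),
\]
where $c_0=1-2k\sigma^2+(2k^2+k)\sigma^4$ and
\[
p(X)=\operatorname{Re}\Bigl[\sum_jX_{jj}^2-\frac1L\sum_{\{i,j\}\in E}(X_{ii}X_{jj}+X_{ij}X_{ji})\Bigr].
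\]

\medskip\noindent\emph{Step 3 (Rounding to a cut).}
Let $s_j\in\{\pm1\}$ be the sign of $\operatorname{Re}X_{jj}$, and let $d=\norm{X-\operatorname{diag}(s)}_2$. Since $\norm X_2^2\le k$,
\[
\sum_j\operatorname{Re}(X_{jj}^2)\le\sum_j|\operatorname{Re}X_{jj}|\le k-d^2/2 .
\]
Each edge term is within $3d$ of $s_is_j$. With $p_*=k+(2\mu-|E|)/L$, it follows that
\[
p(X)\le p_*+\frac{2k^2d}L-\frac{d^2}2\le p_*+\frac1{2L}.
\]
The sign matrix of a maximum cut attains $p_*$. Therefore
\[
-Ck^3\sigma^6\le\opt_z-c_0-\sigma^4(k+2p_*)\le\sigma^4/L+Ck^3\sigma^6 .
\]
Changing $\mu$ by one changes $2\sigma^4p_*$ by $4\sigma^4/L$. For large $C_2$, both $Ck^3\sigma^6$ and $m^{-3a}=\sigma^6$ are below $\sigma^4/(2L)$. The estimate thus determines $\mu$.
\end{proof}

\subsection{Worst-case error}

Let $d_{\bar n}=\frac12\norm{\cdot-\cdot}_{\diamond,\bar n}$ be the metric used in~\cite{FILMM}. It is the largest output trace distance over inputs, possibly entangled with a reference, of total mean photon number at most $\bar n$.

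\begin{theorem}[Exponential cost in diamond distance]\label{thm:diamond}
Let $\bar n\ge m\ge2$ be integers and $0<\zeta\le1/2$. Suppose that an algorithm, given any unitary $U$ within $d_{\bar n}$-distance $2\zeta$ of a passive Gaussian unitary, outputs with probability at least $2/3$ a channel at distance less than $1/2$ from $U$. Then it makes at least $\frac16e^{\zeta^4(m-1)/4}$ queries, even with adaptive entangled probes of unlimited energy.
\end{theorem}

\begin{proof}
For a unit vector $u\in\mathbb C^m$, let $\hat n_u$ count the photons in mode $u$. Let $\Pi_u$ project onto $\{\hat n_u\ge\zeta^2\bar n,\ \hat N\le\bar n/\zeta^2\}$. Put
\[
G_u=e^{i\pi\hat n_u/(2\bar n)},\qquad U_u=G_u\Pi_u+\Pi_u^\perp .
\]
Checking the two ways in which a Fock state can lie outside $\Pi_u$ gives $|U_u-G_u|^2\preceq4\zeta^2\hat N/\bar n$. So $d_{\bar n}(U_u,G_u)\le2\zeta$. On the other hand, $U_u$ maps the state $(\ket0+\ket{2\bar n}_u)/\sqrt2$ to an orthogonal one, so $d_{\bar n}(U_u,I)=1$. The algorithm therefore distinguishes each $U_u$ from $I$ with advantage at least $1/3$.

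Let $u$ be Haar random and $l=\lceil\zeta^2\bar n\rceil$. By Schur's lemma, $\E_u\Pi_u$ is a scalar on each $p$-photon sector. The scalar vanishes unless $l\le p\le\bar n/\zeta^2$, and then it equals
\[
\frac{\binom{p-l+m-1}{m-1}}{\binom{p+m-1}{m-1}}
\le\Bigl(1+\frac{(m-1)\zeta^2}{\bar n}\Bigr)^{-l}\le e^{-\zeta^4(m-1)/2}.
\]
We have $\norm{(U_u-I)\psi}\le2\norm{\Pi_u\psi}$ for every $\psi$. By the hybrid argument~\cite{BBBV}, the purified final states after $T$ queries to $U_u$ and to $I$ are at average distance at most $2Te^{-\zeta^4(m-1)/4}$. This must be at least $1/3$.
\end{proof}

\end{document}
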